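# Minimal Orthogonal Projections of Prescribed Rank: A Parity Law and Its Consequences for Lipschitz Estimates in Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A known estimate of the Lipschitz modulus of the optimal value of a linear program loses a factor equal to the norm of the orthogonal projection on the span of the constraint vectors. Any other projection on that span could be used instead. We ask whether every norm on $\mathbb R^n$ has a $k$-dimensional subspace whose orthogonal projection has the least norm among all projections on it. For $1\le k\le n-1$, we prove that the smallest possible number of such subspaces is $n$ if $k=1$, one if $k\ge2$ and $k(n-k)$ is even, and zero otherwise. In the last case, some orthogonal projection of rank $k$ is always minimal up to a factor $2$, while for a suitable norm all of them miss minimality by a factor at least $1+10^{-20n/k}$. Moreover, every norm admits an orthogonal projection of rank $k$ with norm at most $\sqrt k$, and at most $4/3$ when $k=2$.

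**Keywords** Orthogonal projections · Minimal projections · Grassmann manifold · Lipschitz modulus · Linear programming

**Mathematics Subject Classification** 46B20 · 15A60 · 52A21 · 90C31

## 1 Introduction

This paper studies how well the usual inner product of $\mathbb R^n$ can fit an unrelated norm. The question comes from the work of Cánovas, Gisbert, Klatte and Parra [4], who, continuing [6], located the Lipschitz modulus of the optimal value of a linear program between two bounds. The ratio of these bounds is the norm of the orthogonal projection $P_H$ on the span $H$ of the constraint vectors. In [4, Lemma 3] they observed that, for every norm, this ratio equals $1$ for some line $H$. We ask what remains of this observation when $\dim H=k\ge2$.

Norm one is too much to expect. By a theorem of Bosznay and Garay [2], a generic norm has no projection of norm one with rank between $2$ and $n-1$; see Kobos [10] for recent quantitative results. However, a projection of norm one on a line is the same thing as a *minimal* projection on that line, that is, one of least norm. We therefore call $H$ *orthominimal* if $P_H$ is a minimal projection on $H$. As Section 5 shows, this holds exactly when no oblique projection improves the worst-case accuracy of the estimate in [4].

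Orthogonal projections are known to be minimal in special situations, such as those arising from equiangular lines [11]. Basso [1] reviews these examples and constructs almost minimal orthogonal projections on almost extremal subspaces of $\ell_1^d$. There the norm is a specific one. For an arbitrary norm, the earlier existence results known to us concern lines: [4, Lemma 3] and Kuiper's theorem on double normals [12]. A related topological statement about lines, the Krein–Krasnoselskii–Milman theorem, was shown by Burshteyn and Volberg [3] to fail for higher-dimensional subspaces. For our question the answer depends on parity. Given $1\le k\le n-1$, we obtain:

- The least number of $k$-dimensional orthominimal subspaces that a norm on $\mathbb R^n$ can have. It is $n$ for $k=1$ (this case is essentially classical), $1$ for $k\ge 2$ with $k(n-k)$ even, and $0$ for $n$ even and $k\ge3$ odd.
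- Bounds on the failure in the last case. The worst unavoidable loss with respect to a minimal projection is a factor between $1+10^{-20n/k}$ and $2$.
- For every norm, an orthogonal projection of rank $k$ with norm at most $\sqrt k$, or $4/3$ if $k=2$. The classical bounds [5,8] with these constants hold for every subspace, but allow oblique projections.

The main idea is to regard the difference between a minimal projection and $P_H$ as a tangent vector to the Grassmann manifold. Existence then follows from the Poincaré–Hopf theorem. Most of the work goes into the converse: we construct norms showing that this theorem gives everything that can be guaranteed when $k\ge2$.

Section 2 fixes the notation and states the results that we quote. Section 3 proves the existence results, and Section 4 constructs the extremal norms. Section 5 combines them and returns to linear programming. Section 6 contains the conclusions.

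## 2 Notation and Preliminaries

Vectors are columns and the prime denotes transposition. The space $\mathbb R^n$ carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$; their closed unit balls are $B$ and $B_*$. To specify a norm we may give either of them. We write $|\cdot|$ for the Euclidean norm of vectors and the spectral norm of matrices, and $B_2$ and $S$ for the Euclidean unit ball and sphere.

Throughout, $1\le k\le n-1$. We denote by $\mathcal H_k$ the set of $k$-dimensional subspaces of $\mathbb R^n$, and by $\mathcal U$ the set of $n\times k$ matrices with orthonormal columns. The linear projections on $H\in\mathcal H_k$ form the affine space
$$\mathcal P(H)=\{P_H+D:\ D=P_HD(I-P_H)\}.$$
Put
$$\|Q\|_*:=\max_{x\in B,\ u\in B_*}x'Qu,\qquad \lambda(H):=\min_{Q\in\mathcal P(H)}\|Q\|_* .$$
Thus $H$ is orthominimal when $\|P_H\|_*=\lambda(H)$. For a line, $\lambda(H)=1$ by the Hahn–Banach theorem. We study
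$$\nu(n,k):=\min_{\|\cdot\|}\ \#\{H\in\mathcal H_k:\ H\text{ is orthominimal}\},\qquad 
\gamma(n,k):=\sup_{\|\cdot\|}\ \inf_{H\in\mathcal H_k}\frac{\|P_H\|_*}{\lambda(H)}.$$
The pair $(n,k)$ is called *exceptional* if $n$ is even and $k\ge3$ is odd.

We use the following published results.

**(F1)** The Grassmann manifold of $k$-dimensional subspaces of $\mathbb R^m$ has Euler characteristic $\binom{\lfloor m/2\rfloor}{\lfloor k/2\rfloor}\neq0$ when $k(m-k)$ is even, as one sees by counting Schubert cells [14, §6]. By the Poincaré–Hopf theorem [13, §6], every continuous tangent vector field on it then has a zero.

**(F2)** The restriction to $S$ of an even $C^1$ function on $\mathbb R^n$ has at least $n$ antipodal pairs of critical points (Lusternik–Schnirelmann; see [15, Chapter 8]).

**(F3)** For every norm and every $H\in\mathcal H_2$, one has $\lambda(H)\le4/3$ [5].

Next, consider the linear program
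$$\pi=(c,b):\quad \text{Inf } c'x\ \text{ subject to }\ \bar a_t'x\le b_t,\quad t\in T,\tag{1}$$
where $T$ is finite and the fixed vectors $\bar a_t$ span $H\in\mathcal H_k$. Let $\mathcal F(b)$, $\mathcal F^{op}(\pi)$ and $\vartheta(\pi)$ be its feasible set, optimal set and optimal value. The program is solvable exactly when $\mathcal F(b)\ne\emptyset$ and $c\in C:=-\operatorname{cone}\{\bar a_t,\ t\in T\}$. For a solvable $\bar\pi=(\bar c,\bar b)$, set
$$\operatorname{lip}\vartheta^R_{\bar b}(\bar c):=\limsup_{\substack{c,\tilde c\to\bar c\\ c,\tilde c\in C,\ c\ne\tilde c}}\frac{|\vartheta(c,\bar b)-\vartheta(\tilde c,\bar b)|}{\|c-\tilde c\|_*}.$$
For $Q\in\mathcal P(H)$, the range $W_Q$ of $Q'$ is a complement of the lineality space $H^\perp$, and every complement arises in this way. Define
$$e_Q(\bar\pi):=\max\{\|x\|:\ x\text{ is an extreme point of }\mathcal F^{op}(\bar\pi)\cap W_Q\}.$$

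**Theorem 1** ([4, Corollary 2]) *For every solvable $\bar\pi$,*
$$\frac{e_{P_H}(\bar\pi)}{\|P_H\|_*}\le\operatorname{lip}\vartheta^R_{\bar b}(\bar c)\le e_{P_H}(\bar\pi).$$

**Example 1** In [4, Example 1], one minimizes $x_1$ subject to $-x_1\le-2$ in $\mathbb R^2$, with $\|x\|=\max\{|2x_1+x_2|,|2x_1+3x_2|\}$. The modulus is $2$, whereas $e_{P_H}(\bar\pi)=4$. The oblique choice $W_Q=\operatorname{span}\{(1,-1)'\}$ gives the exact value $e_Q(\bar\pi)=\|(2,-2)'\|=2$.

## 3 Existence of good orthogonal projections

In this section the norm is arbitrary.

### 3.1 Orthominimal subspaces

**Lemma 1** *Let $E\subset\mathbb R^n$ be a subspace of dimension $m\ge k$, with $k(m-k)$ even. There is $H\in\mathcal H_k$, contained in $E$, such that $\|P_H\|_*\le\|Q\|_*$ for every $Q\in\mathcal P(H)$ vanishing on $E^\perp$.*

**Proof** The case $m=k$ is trivial. Otherwise, identify the Grassmann manifold of $E$ with the set of matrices $P_H$, where $H\in\mathcal H_k$ and $H\subset E$. Put
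$$\mathcal D_H:=\{D:\ D=P_HD(P_E-P_H)\}.$$
The projections in the statement are the matrices $P_H+D$ with $D\in\mathcal D_H$. Moreover, $D\mapsto D+D'$ is an isomorphism of $\mathcal D_H$ onto the tangent space at $P_H$.

Let $D_H$ be the unique minimizer on $\mathcal D_H$ of the strongly convex function
$$f_H(D):=\|P_H+D\|_*+\operatorname{tr}(D'D).$$
We claim that $D_H$ depends continuously on $H$. It is bounded, because $\operatorname{tr}(D_H'D_H)\le\|P_H\|_*$. Suppose that $P_{H_i}\to P_H$ and $D_{H_i}\to\bar D$. Then $\bar D\in\mathcal D_H$. For $D\in\mathcal D_H$, passing to the limit in
$$f_{H_i}(D_{H_i})\le f_{H_i}\big(P_{H_i}D(P_E-P_{H_i})\big)$$
gives $f_H(\bar D)\le f_H(D)$. Hence $\bar D=D_H$, which proves the claim.

By (F1), the vector field $D_H+D_H'$ vanishes at some $H$, and there $D_H=0$. For $D\in\mathcal D_H$ and $0<\tau<1$, we obtain
$$\|P_H\|_*\le f_H(\tau D)\le(1-\tau)\|P_H\|_*+\tau\|P_H+D\|_*+\tau^2\operatorname{tr}(D'D).$$
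Subtract $(1-\tau)\|P_H\|_*$, divide by $\tau$, and let $\tau\to0$. □

**Theorem 2** *For every norm on $\mathbb R^n$:*

1. *there are at least $n$ orthominimal lines;*
2. *if $k(n-k)$ is even, some $H\in\mathcal H_k$ is orthominimal;*
3. *for every $k$, some $H\in\mathcal H_k$ satisfies $\|P_H\|_*\le2\lambda(H)$.*

**Proof** 1. This is a form of Kuiper's theorem [12]; we include the argument. The body $K:=B_*+B_2$ has a unique supporting hyperplane at each boundary point, so the square of its gauge is $C^1$. Let $v\in S$ be one of the critical points given by (F2), and let $\rho v$, with $\rho>0$, lie on the boundary of $K$. Then $\rho v$ maximizes $u\mapsto v'u$ on $K$. It is therefore the sum of maximizers on $B_*$ and on $B_2$, the latter being $v$. Thus $(\rho-1)v\in B_*$, and $|v'u|\le\rho-1$ on $B_*$. For $L=\operatorname{span}\{v\}$ and $u\in B_*$, it follows that $P_Lu=(v'u)v\in B_*$.

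2\. Take $E=\mathbb R^n$ in Lemma 1.

3\. We may assume that $k(n-k)$ is odd, so that $k(n-1-k)$ is even. Choose a line $L$ with $\|P_L\|_*=1$, and let $H$ be given by Lemma 1 for $E=L^\perp$. If $Q$ is a minimal projection on $H$, then $Q(I-P_L)\in\mathcal P(H)$ vanishes on $L$. Hence $\|P_H\|_*\le\|Q(I-P_L)\|_*\le2\lambda(H)$. □

**Example 2** Let $\|u\|_*^2=u'Au$, where $A$ is positive definite with simple eigenvalues. For the line $L$ spanned by $v\in S$, we have $\|P_L\|_*^2=(v'Av)(v'A^{-1}v)$. By the Cauchy–Schwarz inequality, this equals $1$ exactly when $v$ is an eigenvector. So there are exactly $n$ orthominimal lines.

### 3.2 Bounds depending only on the rank

The next proof adapts the determinant argument of John [7], in the form used by Kiefer and Wolfowitz [9], by letting the subspace vary as well.

**Theorem 3** *For every norm on $\mathbb R^n$, some $H\in\mathcal H_k$ satisfies $\|P_H\|_*\le\sqrt k$. If $k=2$, some $H\in\mathcal H_2$ satisfies $\|P_H\|_*\le4/3$.*

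**Proof** The second assertion follows from Theorem 2(2) and (F3).

For the first, let $\mathcal C$ be the set of positive semidefinite matrices $\Sigma$ with $x'\Sigma x\le1$ for all $x\in B$. This set is compact and convex. It contains positive definite matrices, and it contains $uu'$ for every $u\in B_*$.

Maximize $\det(U'\Sigma U)$ over $(\Sigma,U)\in\mathcal C\times\mathcal U$. For fixed $\Sigma$, the maximum is the product of the $k$ largest eigenvalues. We may thus assume that the columns of the optimal $U$ are eigenvectors of the optimal $\Sigma$. Then $\Lambda:=U'\Sigma U$ is positive definite and $\Sigma-U\Lambda U'$ is positive semidefinite. Let $H$ be the range of $U$.

For $u\in B_*$, the function $\tau\mapsto\log\det\big((1-\tau)\Lambda+\tau U'uu'U\big)$ attains its maximum on $[0,1)$ at $0$. Differentiation gives $u'U\Lambda^{-1}U'u\le k$. Therefore, for $x\in B$,
$$x'P_Hu=(U'x)'(U'u)\le(x'U\Lambda U'x)^{1/2}\,(u'U\Lambda^{-1}U'u)^{1/2}\le\sqrt k.\qquad\square$$

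**Remark 1** The order $\sqrt k$ is optimal. Szarek [16] constructed norms on $\mathbb R^{2k}$ for which every projection of rank $k$ has norm at least an absolute positive constant times $\sqrt k$.

## 4 Norms with few orthominimal subspaces

Both constructions modify the Euclidean norm near the points of separated subsets of $S$. These points must come very close to every subspace, compared with their mutual distances. This is possible only for $k\ge2$.

### 4.1 Separated sets that approach every subspace

The proof below combines a standard net argument with random thinning of Matérn type.

**Lemma 2** *Let $k\ge2$, and let $r,\delta\in(0,1]$ satisfy*
$$(\delta/5)^n(30r)^{1-k}>nk\log\frac6{\delta r}.\tag{2}$$
*There is a finite set $Z=-Z\subset S$, with distinct points at distance at least $r$, having the following property. For all $H\in\mathcal H_k$ and $v\in S\cap H$, there exist $y\in S\cap H$ and $z\in Z$ such that*
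$$|y-v|\le1/7,\qquad|z-y|\le\delta r.$$

**Proof** Put $\varepsilon:=\delta r/2$, and consider the pseudometric $\Delta(y,\tilde y):=\min\{|y-\tilde y|,|y+\tilde y|\}$ on $S$. Let $Y\subset S$ be a maximal set with mutual $\Delta$-distances at least $\varepsilon$. By comparison of volumes, each set
$$Y(y):=\{\tilde y\in Y:\ \Delta(y,\tilde y)<r\},\qquad y\in Y,$$
has at most $(1+2r/\varepsilon)^n\le(5/\delta)^n$ elements.

Give the points of $Y$ independent marks, uniform on $[0,1]$. Keep $y$ if its mark is strictly the smallest in $Y(y)$; this has probability at least $(\delta/5)^n$. Let $Z$ consist of the kept points and their opposites. Its points are at mutual distance at least $r$.

A maximal $3r$-separated subset of the ball of radius $1/10$ in $\mathbb R^{k-1}$ has at least $(30r)^{1-k}$ points. Lift it by $\xi\mapsto(\sqrt{1-|\xi|^2},\xi)$ to a set $\Xi$ of unit vectors of $\mathbb R^k$. Every $w\in\Xi$ satisfies $|w-e_1|\le\sqrt2/10<1/7$.

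Fix $U\in\mathcal U$. The points $Uw$, $w\in\Xi$, have mutual $\Delta$-distances at least $3r$. Choose $y_{U,w}\in Y$ with $\Delta(y_{U,w},Uw)\le\varepsilon$. Since $3r-2\varepsilon\ge2r$, the sets $Y(y_{U,w})$, $w\in\Xi$, are disjoint. The events of keeping these points are thus independent, and the probability of keeping none is at most
$$\exp\big(-(\delta/5)^n(30r)^{1-k}\big).$$

The set $\mathcal U$ has an $\varepsilon$-net $\mathcal U_0\subset\mathcal U$, for the spectral norm, with at most $(3/\varepsilon)^{nk}$ elements. By (2), there is a choice of marks such that, for every $U_0\in\mathcal U_0$, some $y_{U_0,w}$ is kept.

Given $H$ and $v$, take $U\in\mathcal U$ with range $H$ and $Ue_1=v$. Take $U_0\in\mathcal U_0$ with $|U-U_0|\le\varepsilon$, and $w$ such that $y_{U_0,w}$ is kept. Then $y:=Uw$ and one of the points $z=\pm y_{U_0,w}$ satisfy the requirements. □

### 4.2 No orthominimal subspace

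In the exceptional cases there is a norm for which even the best orthogonal projection of rank $k$ is worse than the worst minimal projection of that rank.

**Theorem 4** *Let $(n,k)$ be exceptional, and put $\theta:=10^{-9n/k}$. There is a norm on $\mathbb R^n$ such that*
$$\lambda(H)\le1+0.82\,\theta^2\quad\text{and}\quad\|P_H\|_*\ge1+0.9\,\theta^2\qquad\text{for all }H\in\mathcal H_k.$$

**Proof** Condition (2) holds for $r=6\theta$ and $\delta=1/30$. Indeed, since $k\ge3$, its left-hand side is at least $(150\cdot180)^{-n}10^{6n}\ge37^n$, while its right-hand side is at most $25n^2$. Let $Z$ be given by Lemma 2.

As $n$ is even, there is a matrix $J$ with $J'=-J$ and $J^2=-I$. For $0\le\alpha\le\pi$, the orthogonal matrix $R_\alpha:=(\cos\alpha)I+(\sin\alpha)J$ moves every unit vector through the angle $\alpha$. Set
$$\rho:=(\cos2\theta)^{-1/2},\qquad u_z:=\rho R_\theta z,\qquad x_z:=\rho R_\theta'z\qquad(z\in Z).$$
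Distinct points of $Z$ form an angle of at least $6\theta$. Hence $z'R_{j\theta}w\le\cos j\theta$ for $j=2,3$ and all $z,w\in Z$, including $z=w$. This gives
$$x_z'u_w\le1,\qquad x_z'R_\theta u_w\le\rho^2\cos3\theta.\tag{3}$$

Let $K_*:=\operatorname{conv}(B_2\cup\{u_z:z\in Z\})$ and $K:=\operatorname{conv}(B_2\cup\{x_z:z\in Z\})$. Define the norm by
$$B_*:=\{u\in K_*:\ x_z'u\le1\text{ for all }z\in Z\}.$$
By (3), $u_z\in B_*$, and by definition $x_z\in B$. Since $B_*$ contains the polar of $K$, we also have $B\subset K$. Fix $H\in\mathcal H_k$.

*The orthogonal projection.* The restriction of $P_HJ$ to $H$ is skew-symmetric and $k$ is odd. Hence $P_HJv=0$ for some $v\in S\cap H$. Lemma 2 provides $z\in Z$ at distance at most $\theta/5$ from $H$, with $|z-v|\le1/5$. Then $|P_Hz|^2\ge1-\theta^2/25$ and $|P_HJz|\le1/5$. Using $\rho^2\cos^2\theta=1+\rho^2\sin^2\theta$, we get
$$\begin{aligned}\|P_H\|_*\ge x_z'P_Hu_z&=\rho^2\big(\cos^2\theta\,|P_Hz|^2-\sin^2\theta\,|P_HJz|^2\big)\\&\ge1+\rho^2\Big(\tfrac{24}{25}\sin^2\theta-\tfrac1{25}\theta^2\Big)\ge1+0.9\,\theta^2.\end{aligned}$$

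*An oblique projection.* Put $M:=3I+R_\theta$ and $\mu:=3+\cos\theta$, so that $|M|\le4$ and $h'Mh=\mu|h|^2$ for all $h$. For $U\in\mathcal U$ with range $H$, consider the Galerkin projection
$$Q:=U(U'MU)^{-1}U'M\in\mathcal P(H).$$
The vector $h=Qu$ satisfies $h'Mh=h'Mu$, which can be rewritten as $|2\mu h-Mu|=|Mu|$. Consequently, for $x\in B$ and $u\in B_*$,
$$2\mu\,x'Qu\le x'Mu+4|x||u|\le3+\big(x'R_\theta u+4|x||u|\big).$$
The expression in parentheses is convex in each variable. To bound it on $K\times K_*$, it suffices to take $x\in B_2\cup\{x_z\}$ and $u\in B_2\cup\{u_w\}$. By (3), it is at most
$$\max\{5\rho,\ \rho^2(4+\cos3\theta)\}.$$
Since $\theta\le10^{-2}$, we have $\rho^2\le1+2.001\theta^2$ and $\cos3\theta\le1-4.499\theta^2$. So this maximum is at most $5+5.51\theta^2$. Finally, $2\mu\ge8-\theta^2$, whence
$$\lambda(H)\le\|Q\|_*\le\frac{8+5.51\theta^2}{8-\theta^2}\le1+0.82\,\theta^2.\qquad\square$$

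**Remark 2** The ratio of the two bounds is at least $1+\theta^2/13>1+10^{-20n/k}$. Replacing a norm by a $(1+\varepsilon)$-equivalent one changes all operator norms by a factor at most $1+\varepsilon$. Hence there is also a polyhedral norm with $\|P_H\|_*\ge(1+10^{-20n/k})\lambda(H)$ for all $H\in\mathcal H_k$.

### 4.3 Exactly one orthominimal subspace

We now show that the multiplicity in Theorem 2(1) has no counterpart for $k\ge2$. We first need a test for smooth perturbations of the Euclidean norm.

**Lemma 3** *Let $\psi\in C^2(\mathbb R^n)$ be even and let $\kappa>0$. For $H\in\mathcal H_k$ and $y\in S\cap H$, put*
$$g_H(y):=(I-P_H)\nabla\psi(y),\qquad m_H:=\max_{y\in S\cap H}|g_H(y)|.$$
*For all sufficiently small $t>0$, the formula $\|u\|_*:=|u|\big(1+t\psi(u/|u|)\big)$, $u\neq 0$, defines a norm such that, for every $H\in\mathcal H_k$:*

1. *if $m_H=0$, then $\|P_H\|_*=1$;*
2. *if $m_H>0$ and there is a nonzero matrix $V=(I-P_H)VP_H$ with*
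$$g_H(y)'Vy\ge\kappa\,m_H|V|\quad\text{whenever }y\in S\cap H\text{ and }|g_H(y)|\ge\tfrac34m_H,\tag{4}$$
*then $H$ is not orthominimal.*

**Proof** Write $\phi(u):=|u|\psi(u/|u|)$ and $p:=|\cdot|+t\phi$. At $y\in S$, the Hessian of $p$ is $I-yy'+t\nabla^2\phi(y)$, and $\nabla^2\phi(y)y=0$. It is therefore positive semidefinite for small $t$, and $p$ is a norm. The vector $\nabla\phi(y)-\nabla\psi(y)$ is a multiple of $y$, so $g_H(y)=(I-P_H)\nabla\phi(y)$. Below, the constants in $O(\cdot)$ depend only on $\psi$.

Fix $y\in S\cap H$, write $g=g_H(y)$, and let $z$ minimize $p(y+z)$ over $H^\perp$. For small $t$, the inequality $p(y+z)\le p(y)$ gives $|z|\le1$. Since $\nabla^2\phi$ is bounded on $\{u:|u|\ge1\}$, the optimality condition reads
$$\frac z{|y+z|}=-t(I-P_H)\nabla\phi(y+z)=-t\big(g+O(|z|)\big).$$
This yields first $|z|=O(t|g|)$, and then
$$z=-tg+O(t^2|g|).\tag{5}$$
By Taylor's formula, $p(y+z)-p(y)=\frac12|z|^2+tg'z+O(|z|^4+t|z|^2)$. Hence
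$$\frac{p(y)}{p(y+z)}=1+\tfrac12t^2|g|^2\big(1+O(t)\big).\tag{6}$$
The norm $\|P_H\|_*$ is the maximum of this ratio over $y\in S\cap H$. This proves assertion 1.

For assertion 2, let $u$ be a unit vector for $p$ at which $P_H$ attains its norm. It is a positive multiple of some $y+z$ as above, where $y$ maximizes (6). For small $t$, this forces $|g|\ge\frac34m_H$. Put $Q_\tau:=P_H+\tau V'\in\mathcal P(H)$. By (4) and (5),
$$\begin{aligned}\frac{d}{d\tau}\Big|_{\tau=0}p\big(Q_\tau(y+z)\big)&=z'V\big(y+t\nabla\phi(y)\big)=-t\,g'Vy+O(t^2m_H|V|)\\&\le-t\big(\kappa-O(t)\big)m_H|V|.\end{aligned}$$
This is negative once $t$ is below a threshold depending only on $\psi$ and $\kappa$. Such vectors $u$ form a compact set, and $(\tau,u)\mapsto p(Q_\tau u)$ is $C^1$ near each corresponding point $(0,u)$. It follows that $\|Q_\tau\|_*<\|P_H\|_*$ for small $\tau>0$. □

Let $N$ be the nilpotent matrix given by $Ne_1=0$ and $Ne_{i+1}=e_i$. Put $H_0:=\operatorname{span}\{e_1,\dots,e_k\}$ and, for $H\in\mathcal H_k$,
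$$s(u):=|N^ku|,\qquad d_H:=|N^kP_H|\le1,\qquad V_H:=(I-P_H)NP_H.$$
Thus $s(u)$ is the Euclidean distance from $u$ to $H_0$, and $d_H>0$ unless $H=H_0$.

**Lemma 4** *There is $\Gamma_0$, depending only on $n$, such that $d_H^{\,n}\le\Gamma_0|V_H|$ for all $H\in\mathcal H_k$.*

**Proof** Let $A:=P_HNP_H$. Then $|A|\le1$, $|V_H|\le1$ and $NP_H=A+V_H$. Induction gives $|N^jP_H-A^j|\le j|V_H|$ for $j\ge1$. In particular, $|A^n|\le n|V_H|$. So the spectral radius $\varrho\le1$ of $A$ is at most $2|V_H|^{1/n}$. The Cayley–Hamilton theorem for the restriction of $A$ to $H$ gives
$$|A^k|\le\sum_{j=1}^k\binom kj\varrho^j\le2^k\varrho.$$
Therefore $d_H\le k|V_H|+|A^k|\le(n+2^{n+1})|V_H|^{1/n}$. □

In the next proof we make $\nabla\psi(y)$ almost a nonnegative multiple of $Ny$. We do so by rapid oscillations, in the spirit of convex integration.

**Theorem 5** *If $2\le k\le n-1$, there is a norm on $\mathbb R^n$ for which $H_0$ is the only orthominimal member of $\mathcal H_k$.*

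**Proof** Fix a smooth even function $\beta:\mathbb R^n\to[0,1]$, equal to $1$ on $\frac14B_2$ and supported in $\frac13B_2$. Fix also a smooth $\sigma:\mathbb R\to\mathbb R$ whose derivative $\dot\sigma$ has compact support, takes values in $[0,1]$, and equals $1$ on $[-1,1]$. For $\eta\in(0,1/4]$, to be chosen below, put
$$q:=(n+1)^2,\qquad\delta_j:=\eta\,2^{-jn},\qquad r_j:=\delta_j^{\,n+1}\qquad(j\ge1).$$
If $\eta$ is small, (2) holds for every pair $(r_j,\delta_j)$. Indeed, its left-hand side is at least $5^{-n}/(30\delta_j)$, while its right-hand side is $nk\log(6\delta_j^{-n-2})$.

Let $Z_j$ be given by Lemma 2, and set $Z_j^+:=\{z\in Z_j:\ s(z)\ge2^{-j}\}$. Define
$$\psi_j(u):=\delta_jr_j\sum_{z\in Z_j^+}\beta\Big(\frac{u-z}{r_j}\Big)\,\sigma\Big(\frac{(Nz)'(u-z)}{\delta_jr_j}\Big),\qquad\psi:=\sum_{j\ge1}2^{-jq}\psi_j.$$
Each $\psi_j$ is even, and its summands have disjoint supports. Its $C^2$ norm is $O(1/(\delta_jr_j))=O(\eta^{-n-2}2^{j(q-1)})$. Hence $\psi\in C^2(\mathbb R^n)$.

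The gradient of the summand with center $z$ is $\beta\dot\sigma Nz+\delta_j\sigma\nabla\beta$, and $|Nz-Nu|\le\delta_j$ on its support. We can therefore write
$$\nabla\psi_j(u)=a_j(u)Nu+\omega_j(u),\qquad0\le a_j\le1,\qquad|\omega_j|\le\Gamma_1\delta_j,$$
with $\Gamma_1$ depending only on $\beta$ and $\sigma$, in such a way that:

- $a_j(u)=0$ and $\omega_j(u)=0$ if $s(u)<2^{-j-1}$;
- $a_j(u)=1$ if $|u-z|\le\delta_jr_j$ for some $z\in Z_j^+$.

Put $a:=\sum_j2^{-jq}a_j$ and $\omega:=\sum_j2^{-jq}\omega_j$. The first property gives $m_{H_0}=0$. By Lemma 3, it remains to verify (4) for all $H\ne H_0$, with $\kappa$ independent of $H$.

Fix such an $H$, and write $d=d_H$ and $V=V_H$. By Lemma 4, $V\neq0$. For $y\in S\cap H$,
$$g_H(y)=a(y)Vy+(I-P_H)\omega(y),\tag{7}$$
and only indices with $2^{-j}\le2d$ contribute. Using Lemma 4 again,
$$a(y)\le2(2d)^q,\qquad|\omega(y)|\le2\Gamma_1\eta(2d)^{q+n}\le2^{q+n+1}\Gamma_0\Gamma_1\eta\,d^q|V|.$$
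We fix $\eta$, independently of $H$, so small that
$$|\omega(y)|\le\ell/4,\qquad\text{where }\ \ell:=\tfrac14(d/8)^q|V|.\tag{8}$$

We claim that $m_H\ge\ell$. Let $v_1,v_2\in S\cap H$ be right singular vectors of $N^kP_H$ and $V$, respectively, for the largest singular values, with $v_1'v_2\ge0$. Put $v:=(v_1+v_2)/|v_1+v_2|$. Choose $j$ with $d/8<2^{-j}\le d/4$, and let $y$ and $z\in Z_j$ be given by Lemma 2 for this $v$. Then $y'v_i\ge1/\sqrt2-1/7>1/2$ for $i=1,2$, so
$$s(y)\ge d/2,\qquad|Vy|\ge|V|/2.$$
Moreover, $s(z)\ge d/2-\delta_jr_j\ge2^{-j}$, so $z\in Z_j^+$. Thus $a(y)\ge2^{-jq}\ge(d/8)^q$. Now (7) and (8) give $|g_H(y)|\ge2\ell-\ell/4\geq\ell$, as claimed.

Finally, take any $y\in S\cap H$ with $|g_H(y)|\ge\frac34m_H$. Since $|\omega(y)|\le m_H/4$, formula (7) yields $a(y)|Vy|\ge m_H/2$. Consequently,
$$|Vy|\ge\frac{\ell}{4(2d)^q}=16^{-q-1}|V|,$$
and
$$g_H(y)'Vy\ge\big(a(y)|Vy|-|\omega(y)|\big)|Vy|\ge\tfrac14\,16^{-q-1}m_H|V|.$$
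This is (4) with $\kappa=16^{-q-1}/4$. □

## 5 The parity law and the Lipschitz modulus

Theorems 2, 4 and 5, together with Example 2 and Remark 2, give our main result.

**Theorem 6** *For $1\le k\le n-1$,*
$$\nu(n,k)=\begin{cases}n&\text{if }k=1,\\1&\text{if }k\ge2\text{ and }k(n-k)\text{ is even},\\0&\text{if }n\text{ is even and }k\ge3\text{ is odd}.\end{cases}$$
*In the first two cases $\gamma(n,k)=1$. In the third,*
$$1+10^{-20n/k}\le\gamma(n,k)\le2.$$

For instance, every norm on $\mathbb R^3$ or $\mathbb R^5$ has an orthominimal hyperplane, whereas some norm on $\mathbb R^4$ has none.

To interpret this for program (1), we show that $\|Q\|_*$ is exactly the worst-case factor by which $e_Q$ overestimates the modulus. For a single constraint and $Q=P_H$, compare [4, Example 3].

**Proposition 1** *Let $Q\in\mathcal P(H)$ and $\bar c\in C$. Whenever $\mathcal F(\bar b)\ne\emptyset$,*
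$$\frac{e_Q(\bar\pi)}{\|Q\|_*}\le\operatorname{lip}\vartheta^R_{\bar b}(\bar c)\le e_Q(\bar\pi).\tag{9}$$
*For some such $\bar b$, the modulus equals $1$ and $e_Q(\bar\pi)=\|Q\|_*$.*

**Proof** The set $\mathcal F^{op}(\bar\pi)$ is invariant under translations by $H^\perp=\ker Q'$. Hence $Q'$ maps $\mathcal F^{op}(\bar\pi)\cap H$ onto $\mathcal F^{op}(\bar\pi)\cap W_Q$, and matches their extreme points.

The matrix $G:=I+Q-P_H$ is invertible, since $(Q-P_H)^2=0$, and it satisfies $P_HG=Q=GQ$. Consider the new norm $x\mapsto\|G'x\|$, whose dual is $u\mapsto\|G^{-1}u\|_*$. On $H$, these norms equal $\|Q'x\|$ and $\|u\|_*$, respectively. In particular, the modulus is unchanged. The new dual operator norm of $P_H$ is $\|G^{-1}P_HG\|_*=\|Q\|_*$. Theorem 1 for the new norm is therefore (9).

Choose $x^0\in B$ with $\|Q'x^0\|=\|Q\|_*$, and put $\bar b_t:=\bar a_t'x^0$. Then $\vartheta(c,\bar b)=c'x^0$ for all $c\in C$, so the modulus is at most $1$. The set $\mathcal F^{op}(\bar\pi)\cap W_Q$ is a cone with apex $Q'x^0$ containing no lines, so $e_Q(\bar\pi)=\|Q\|_*$. By (9), the modulus equals $1$. □

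Combining Proposition 1 with Theorems 3 and 6 and Remark 2, we obtain the following.

**Corollary 1** *Let $1\le k\le n-1$.*

1. *For every norm there is $H\in\mathcal H_k$ such that, for all solvable programs whose constraint vectors span $H$, the two bounds of Theorem 1 differ by a factor at most $\sqrt k$, or $4/3$ if $k=2$.*
2. *If $(n,k)$ is not exceptional, every norm admits constraint vectors of rank $k$ for which no $e_Q$ has a smaller worst-case factor than $e_{P_H}$.*
3. *If $(n,k)$ is exceptional, there is a polyhedral norm such that, for all constraint vectors of rank $k$, some oblique $e_Q$ reduces the worst-case factor by a ratio of at least $1+10^{-20n/k}$.*

## 6 Conclusions

We have determined how many orthogonal projections of a given rank are forced to be minimal, whatever the norm. For lines there are $n$, because they arise as critical points of a function. For $2\le k\le n-1$, the only constraint is the one imposed by the Euler characteristic: one such projection is forced when $k(n-k)$ is even, and none otherwise (Theorem 6). In linear programming, this decides whether the orthogonal estimate of [4] must be the best of its kind for some constraint matrix of rank $k$ (Corollary 1).

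Two quantitative questions remain open. In the exceptional cases, our bounds keep $\gamma(n,k)$ away from $1$ when $k$ is at least a fixed proportion of $n$, but we do not know whether this persists for fixed $k$ as $n\to\infty$. We also do not know whether the constant $4/3$ in Theorem 3 is optimal.
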